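# Walkability Optimization: Lower Bounds, Matching Algorithms, and the Role of Lot Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Walkability Optimization, introduced by Huang and Khalil, asks where to build new amenities so as to maximize the average WalkScore. We determine how much of the optimal improvement a polynomial-time algorithm can guarantee on general networks. Fix $m$ amenity types, their weights, and the total number $q$ of distances that enter a resident's score. Suppose that the optimum gains a fraction $\gamma$ of the score scale, and allow the algorithm $\beta$ times the budgets. Without depth of choice, the best guarantee is $\Theta(\min\{\gamma,(\beta\gamma)^m\})$ unless P = NP. In particular, two types already rule out every constant approximation ratio. The same law holds with depth of choice if every location has capacity at least $q$. With equal budgets and capacities at least $\kappa$, the optimal exponent is $\lceil q/\kappa\rceil$, assuming also the Small-Set Expansion Hypothesis. For a variant with $m\ge3$ distinct walking deadlines, less than a factor of three apart, and capacities at least $m$, we find the exact curve. If a fraction $\gamma$ of the residents can be served, then serving $(1-e^{-\gamma})^m$ takes polynomial time, and guaranteeing any larger constant is NP-hard.

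## 1 Introduction

A neighbourhood is walkable when its residents can reach several kinds of amenities on foot. A grocery store on one side of town and a school on the other may leave everyone dependent on a car. A planner with a small budget must therefore make the different amenities reach the same people.

Huang and Khalil (2023) model this task as the problem WalkOpt. They prove it NP-hard and observe that a greedy algorithm performs very well on 31 neighbourhoods of Toronto. Their only approximation guarantee is $1-1/e$, for one amenity type without depth of choice. They also state that the objective is submodular for any number of types without depth of choice. Since budgets and capacities form two partition matroids, this would suggest a ratio of $1/3$ for the greedy algorithm (Fisher, Nemhauser, and Wolsey 1978). We show that no constant ratio is possible unless P = NP, and we identify the guarantee that takes its place.

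**Contributions:** Let $\gamma$ be the optimal gain in average WalkScore divided by 100, and let the algorithm exceed the budgets by a factor $\beta\ge1$. In items 1–4, the types, depths and weights are fixed.

1. With $m\ge2$ types, it is NP-hard to guarantee a gain above $O((\beta\gamma)^m)$, even with very large capacities. A small example also shows that the submodularity statement fails for two types (Section 3).
2. Under the Small-Set Expansion Hypothesis (SSEH), the bound is $O((\beta\gamma)^{\lceil q/\kappa\rceil})$ for equal budgets, capacity $\kappa$, and $q$ distances per resident (Section 3).
3. One deterministic algorithm matches the second bound up to a constant factor, until its gain reaches $\Omega(\gamma)$. It matches the first in the same sense when there is no depth of choice or all capacities are at least $q$ (Section 4).
4. For $m\ge3$ types with distinct deadlines less than a factor of three apart, and capacities at least $m$, the upper and lower bounds agree exactly (Section 4).
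5. If the number of types is part of the input, it is NP-hard to distinguish an optimal WalkScore near 100 from one near 0, even on a path (Section 3).

## 2 Problem Formulation

An instance has residents $N$, candidate locations $M$, and existing amenities $L_a$ of each type $a$. They lie in an undirected network with shortest-path distances $d_{ij}$. Type $a$ has budget $k_a$, and location $j$ has capacity $c_j$.

### 2.1 Building Blocks

**Amenity Profile.** Each type $a\in[m]$ has a depth $r_a\ge1$ and positive rational weights $w_a^1,\dots,w_a^{r_a}$. All weights together sum to 1. We call these data the *profile* and put $q=\sum_a r_a$. There is no depth of choice when $q=m$. The profile is fixed except in Theorem 3.

**Allocations.** For an integer $\beta\ge1$, a *$\beta$-allocation* builds at most $\beta k_a$ amenities of each type $a$, and at most $c_j$ amenities at each location $j$. An *allocation* is a 1-allocation.

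**Walkability Score.** Let $D_{i,a}^p$ be the distance from $i$ to the $p$-th nearest amenity of type $a$, new or existing. Resident $i$ scores $f(l_i)$, where

$$l_i=\sum_{a=1}^m\sum_{p=1}^{r_a}w_a^pD_{i,a}^p .$$

The function $f$ interpolates linearly between $(0,100)$, $(400,95)$, $(1800,10)$ and $(2400,0)$, and is zero beyond 2400.

As in Huang and Khalil's integer program, distances to actual amenities are not truncated, and a choice $p>k_a+|L_a|$ is charged a fixed 2400 metres. Their program requires every other choice to be filled, so we give an unfilled one distance $\infty$. Our hard instances have $|L_a|\ge r_a$, so missing choices never arise in them.

**Objective Function.** Let $F(S)$ be the average score under $S$. The *gain* of $S$ is $(F(S)-F(\emptyset))/100$, and the gain $g_i(S)\in[0,1]$ of a single resident is defined likewise. Adding an amenity, or moving one closer to $i$, never decreases $g_i$. We write $\mathrm{OPT}_\beta$ for the largest gain of a $\beta$-allocation.

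## 3 Theoretical Properties

### 3.1 Computational Complexity

**Theorem 1.** *Fix a profile with $m\ge2$. There are constants $\gamma_0,C>0$ with the following property. For every rational $\gamma\in(0,\gamma_0]$ and integer $\beta\ge1$ with $C(\beta\gamma)^m<\gamma$, it is NP-hard to distinguish*

$$\mathrm{OPT}_1\ge\gamma\qquad\text{from}\qquad \mathrm{OPT}_\beta\le C(\beta\gamma)^m .$$

*This holds with $F(\emptyset)=0$ and with any prescribed common capacity of at least $\max_a r_a$.*

Letting $\gamma\to0$ shows that $F$ has no constant-factor approximation unless P = NP, even if the budgets may be exceeded by any constant factor.

The reduction forces the types to reach nearly independent sets of residents. An allocation could avoid this in two ways.

- It could concentrate all types in one part of the instance. We prevent this by starting from a game that mixes well.
- It could build all types side by side. We prevent this by giving each type its own layer of locations. Nearer layers are much larger, so each type lacks the budget for the nearer layers and is too distant on the farther ones.

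A *projection game* consists of a distribution on question pairs $(v,u)\in V\times U$, label sets $\Sigma$ and $\Omega$, and maps $\pi_{vu}:\Sigma\to\Omega$. One player sees $v$ and answers $\sigma\in\Sigma$. The other sees $u$ and answers $\omega\in\Omega$. They win if $\pi_{vu}(\sigma)=\omega$. The next lemma follows from standard tools and is proved in Appendix A.

**Lemma 1.** *For all rational $\lambda,\eta\in(0,1)$, it is NP-hard to distinguish projection games that can be won with probability 1 (Yes) from those that cannot be won with probability above $\eta$ (No). The label sets have constant size, $v$ is uniform on $V$, and every $\varphi:V\to[0,1]$ satisfies*

$$\mathbb E_u\bigl|\,\mathbb E[\varphi(v)\mid u]-\mathbb E\varphi\,\bigr|\le\sqrt\lambda. \tag{1}$$

*Both $u$, and $v$ given $u$, can be sampled exactly from uniform seeds in fixed sets of polynomial size.*

Fix rational lengths $\rho_0>\rho_1>\dots>\rho_m>0$ with $\rho_0=3\rho_m$. Call a resident *underserved* if her nearest amenity of type $a$ is at distance at least $\rho_a$ for every $a$, and at least $\rho_{a-1}$ for some $a$.

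**Lemma 2.** *Fix a rational $y\in(0,1]$, an integer $\beta\ge1$, a common capacity of at least $\max_a r_a$, and $\varepsilon>0$. For suitable $\lambda$ and $\eta$, the games of Lemma 1 can be mapped in polynomial time to instances with the following properties. Every existing amenity is at distance $\rho_0$ from every resident, and:*

- *(Yes) Some allocation gives at least a fraction $y$ of the residents $r_a$ amenities of type $a$ at distance $\rho_a$, for all $a$ at once.*
- *(No) Under every $\beta$-allocation, the fraction of residents who are not underserved is at most $\varepsilon+\prod_a(1-e^{-\beta r_ay})$.*

*Proof.* We use integer constants $n,Z,b$, chosen at the end.

*Construction.* Layer $a$ has the set of *cells* $V_a=V\times[Z^a]$. Each cell contains one candidate location for each label $\sigma\in\Sigma$. Set $k_a=r_a|V_a|$. A resident is generated as follows.

1. Sample $u$.
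2. Independently for each *position* $(a,t)\in[m]\times[n]$, sample $v_{a,t}$ given $u$ and a uniform $z_{a,t}\in[Z^a]$. Let $C_{a,t}=(v_{a,t},z_{a,t})$. This cell is uniformly distributed on $V_a$.
3. Independently for each $\omega\in\Omega$, sample $h(\omega)\in[n]\cup\{\bot\}$, where each value in $[n]$ has probability $y/n$.
4. Join the resident to location $\sigma$ of $C_{a,t}$ by an edge of length $\rho_a$ whenever $h(\pi_{v_{a,t}u}(\sigma))=t$.

We create one resident for each of the polynomially many seeds of this experiment. We also join every resident to a hub by an edge of length $\rho_0$. The hub holds $r_a$ existing amenities of each type $a$.

Any path from a resident to a candidate location is a single edge or has at least three edges. Thus adjacent locations in layer $a$ are at distance exactly $\rho_a$, and nonadjacent locations are at distance at least $3\rho_m=\rho_0$.

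*Yes case.* Let $\sigma^*(v)$ and $\omega^*(u)$ be strategies that always win. In every cell $(v,z)$ of layer $a$, build $r_a$ amenities of type $a$ at location $\sigma^*(v)$. With probability $y$, the value $t=h(\omega^*(u))$ lies in $[n]$. The resident is then adjacent to the chosen location of $C_{a,t}$ for every $a$.

*No case.* Fix a $\beta$-allocation. For a cell $C$ of layer $a$, let its *list* $\Lambda(C)$ be the set of labels whose locations hold type $a$. Lists in layer $a$ have average size at most $\beta r_a$. We exclude three events, each determined by $u$ and the sampled cells.

- **$E_1$: some cell $C_{a',t}$ holds a type $a<a'$.** Type $a$ occupies at most a fraction $\beta q/Z$ of the cells of layer $a'$. Hence $\Pr[E_1]\le m^2n\beta q/Z$.
- **$E_2$: some sampled list has more than $b$ labels.** Markov's inequality gives $\Pr[E_2]\le mn\beta q/b$.
- **$E_3$: $E_2$ does not occur, but the projected lists $\pi_{v_{a,t}u}(\Lambda(C_{a,t}))$ of two different positions intersect.**

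To bound $\Pr[E_3]$, fix positions $(a,t)\ne(a',t')$ and consider the following randomized strategies. The first player, given $v$, picks a uniform $z\in[Z^a]$ and answers a uniform label of $\Lambda((v,z))$ in layer $a$. The second player, given $u$, samples $C_{a',t'}$ and answers the projection of a uniform label of its list. A player with an empty list answers arbitrarily. If both lists have size at most $b$ and their projections intersect, the players win with probability at least $b^{-2}$. Hence $\Pr[E_3]\le(mn)^2b^2\eta$.

Say that position $(a,t)$ *hits* if $h$ takes the value $t$ on its projected list. Outside $E_1$, every amenity of type $a$ is at distance at least $\rho_a$. If in addition layer $a$ has no hit, this distance is at least $\rho_{a-1}$. So outside $E_1$, a resident is underserved unless every layer has a hit.

Condition on $u$ and the cells, outside all three events. The projected lists are disjoint, so the hits are independent. Every layer has a hit with probability at most

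$$\prod_{a=1}^m\Bigl(1-\prod_{t=1}^n(1-y/n)^{|\Lambda(C_{a,t})|}\Bigr). \tag{2}$$

This expression is nonnegative, so averaging it over all choices of $u$ and the cells gives an upper bound. For layer $a$, define

$$\varphi_a(v)=\mathbb E_z\,(1-y/n)^{|\Lambda((v,z))|},\qquad \psi_a(u)=\mathbb E[\varphi_a(v)\mid u].$$

The cells are independent given $u$, so the average of (2) is $\mathbb E_u\prod_a(1-\psi_a(u)^n)$. The product is $n$-Lipschitz in each $\psi_a$. By (1), replacing every $\psi_a(u)$ with $\mathbb E\varphi_a$ changes the average by at most $mn\sqrt\lambda$. Jensen's inequality gives $\mathbb E\varphi_a\ge(1-y/n)^{\beta r_a}$. The fraction of residents who are not underserved is therefore at most

$$\prod_a\bigl(1-(1-y/n)^{n\beta r_a}\bigr)+mn\sqrt\lambda+\frac{m^2n\beta q}{Z}+\frac{mn\beta q}{b}+(mn)^2b^2\eta .$$

Choose $n\ge2$ so that the first term is within $\varepsilon/5$ of its limit $\prod_a(1-e^{-\beta r_ay})$. Then choose $\lambda,Z,b$, and finally $\eta$, so that each remaining term is at most $\varepsilon/5$. ∎

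*Proof of Theorem 1.* Let $W_a=\sum_pw_a^p$. For $\Delta>0$, define the lengths by

$$\rho_m=\frac\Delta2\sum_a\frac1{W_a},\qquad \rho_{a-1}=\rho_a+\frac{\Delta}{W_a}.$$

Then $\rho_0=3\rho_m$. Put $l^*=\sum_aW_a\rho_a$, and choose $\Delta$ so that $l^*+\Delta=2400$. An underserved resident has $l_i\ge l^*+\Delta$ and scores zero. In particular, $F(\emptyset)=0$.

Let $\gamma_0=f(l^*)/100>0$. Apply Lemma 2 with $y=\gamma/\gamma_0$ and $\varepsilon=(\beta\gamma)^m$. The Yes case has gain at least $y\gamma_0=\gamma$. The No case has gain at most $(\beta qy)^m+\varepsilon$. The theorem follows with $C=(q/\gamma_0)^m+1$. ∎

#### Equal Budgets

Theorem 1 uses very unequal budgets, whereas the Toronto study uses equal ones. In that setting, the exponent is the number of locations needed to hold everything that one resident uses.

**Theorem 2.** *Assume SSEH. Fix a profile and an integer $\kappa\ge1$, and let $\tau=\lceil q/\kappa\rceil$. There are constants $\gamma_0,C>0$ with the following property. For every rational $\gamma\in(0,\gamma_0]$ and integer $\beta\ge1$ with $C(\beta\gamma)^\tau<\gamma$, it is NP-hard to distinguish $\mathrm{OPT}_1\ge\gamma$ from $\mathrm{OPT}_\beta\le C(\beta\gamma)^\tau$. This holds with equal budgets, all capacities equal to $\kappa$, and $F(\emptyset)=0$.*

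Appendix B states the hypothesis and gives the proof.

#### Many Amenity Types

When the number of types is unbounded, even a nearly perfect optimum does not help.

**Theorem 3.** *Let $m$ be part of the input. For every $\varepsilon\in(0,50)$, it is NP-hard to distinguish $\max_SF(S)\ge100-\varepsilon$ from $\max_SF(S)\le\varepsilon$. This holds on a path, with equal weights, equal budgets, and no depth of choice.*

The proof is in Appendix C.

### 3.2 No Submodularity with Two Types

Theorem 1 of Huang and Khalil (2023) states that $F$ is submodular without depth of choice. Consider one resident and two types of weight $1/2$. Each type has an existing amenity 2400 metres away, and there are two candidate locations 1200 metres away.

Building either type alone raises the score from $0$ to $f(1800)=10$. Building both raises it to $f(1200)=325/7>20$, which contradicts submodularity. Their proof treats the weighted distance to the other types as equal under the two nested solutions, which it need not be. Their single-type guarantee is unaffected.

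## 4 Models and Algorithms

### 4.1 Linear Programming Model (LP)

We first treat a simpler problem. Let $M_1,\dots,M_s$ be nonempty disjoint sets of sites, where $s$ is a constant, and let $K_1,\dots,K_s$ be positive integers. Resident $i$ gives each tuple $J=(j_1,\dots,j_s)\in\prod_tM_t$ a value $H_i(J)\in[0,1]$. We assume that $H_i(J')\ge H_i(J)$ whenever $d_{ij'_t}\le d_{ij_t}$ for all $t$.

The LP has nonnegative variables $x_j$ and $z_{iJ}$. It maximizes $\frac1{|N|}\sum_{i,J}H_i(J)z_{iJ}$ subject to

$$\sum_Jz_{iJ}\le1\quad\forall i,\qquad \sum_{J:\,j_t=j}z_{iJ}\le x_j\quad\forall i,\ t,\ j\in M_t,\qquad \sum_{j\in M_t}x_j\le K_t\quad\forall t.$$

**Lemma 3.** *If the LP has value $\nu$, then sets $X_t\subseteq M_t$ with $|X_t|\le\beta K_t$ can be found in deterministic polynomial time such that*

$$\frac1{|N|}\sum_i\max_{J\in\prod_tX_t}H_i(J)\ \ge\ (4s)^{-s}\min\{\nu,(\beta\nu)^s\}.$$

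*Proof.* Take an optimal solution and increase $x$ until all budget constraints are tight. Form each $X_t$ from $\beta K_t$ independent draws, choosing $j$ with probability $x_j/K_t$.

Fix a resident $i$ and a level $\theta\in(0,1]$. Call $J$ *good* if $H_i(J)\ge\theta$, and let $y=y(i,\theta)$ be the total mass $z_{iJ}$ of the good tuples. Suppose $y>0$. Let $R_t$ be the smallest radius such that the good tuples with $d_{ij_t}\le R_t$ have mass at least $y/s$.

For each $t$, the good tuples with $d_{ij_t}<R_t$ have mass less than $y/s$. Hence some good tuple has $d_{ij_t}\ge R_t$ for all $t$. By monotonicity, *every* tuple with $d_{ij_t}\le R_t$ for all $t$ is good.

The sites of $M_t$ within distance $R_t$ of $i$ have $x$-mass at least $y/s$. So $X_t$ contains one of them with probability at least

$$1-e^{-\beta y/s}\ge\frac{\min\{1,\beta y\}}{2s}.$$

The sets $X_t$ are independent. Integrating over $\theta$ shows that the expected objective is at least $(2s)^{-s}\,\mathbb E\min\{1,\beta y\}^s$, where $i$ and $\theta$ are uniform.

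We have $\mathbb Ey=\nu$ and $y\le1$. If the event $\beta y\ge1$ contributes at least $\nu/2$ to $\mathbb Ey$, then its probability is at least $\nu/2$. Otherwise, Jensen's inequality applied to $\beta y\cdot\mathbf 1[\beta y<1]$ gives $\mathbb E\min\{1,\beta y\}^s\ge(\beta\nu/2)^s$. Either way, the claimed bound holds in expectation.

To derandomize, take $X_t=M_t$ whenever $\beta K_t\ge|M_t|$, which leaves polynomially many draws. Given any initial draws, we can compute the distribution of the site of $X_t$ nearest to $i$, with ties broken by a fixed order. These sites are independent across $t$ and determine the value of $i$. The method of conditional expectations therefore runs in polynomial time. ∎

### 4.2 Bundle Rounding Algorithm

**Theorem 4.** *Fix a profile, and let $\gamma=\mathrm{OPT}_1$. A deterministic polynomial-time algorithm finds a $\beta$-allocation with gain at least $c\min\{\gamma,(\beta\gamma)^\tau\}$. The constant $c>0$ depends only on $q$, and we may take:*

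- *(a) $\tau=q$ on every instance;*
- *(b) $\tau=m$ if all capacities are at least $q$;*
- *(c) $\tau=\lceil q/\kappa\rceil$ if the budgets are equal and all capacities are at least $\kappa$.*

*Proof.* We first divide the locations into *lots*. In case (a), location $j$ becomes $\min\{c_j,q\}$ lots of capacity one. In case (b), it becomes $m$ lots, where lot $a$ has capacity $r_a$ and is reserved for type $a$. In case (c), each location is one lot.

A *plan* is a list of nonempty multisets of types $B_1,\dots,B_s$, called *bundles*, with $1\le s\le\tau$. The total number $n_a$ of copies of type $a$ must be at most $\min\{r_a,k_a\}$. In cases (a) and (b), each bundle must consist of a single type. There are at most $(q+1)^q$ plans. For each plan, put

$$K_t=\min_{a\in B_t}\lfloor k_a/n_a\rfloor .$$

We also use a polynomial-size family of colourings of the lots by $[s]$. In this family, any $s$ distinct lots $j_1,\dots,j_s$ receive the colours $1,\dots,s$ with probability at least $(2s)^{-s}$. To construct it, identify the lots with distinct elements of a prime field of polynomial size at least $s$. Evaluate a random polynomial of degree less than $s$, and reduce the values modulo $s$.

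*Algorithm.* For every plan and colouring, perform the following steps, and return the best result found (the empty allocation if there is none).

1. Let $M_t$ be the set of lots of colour $t$ on which $B_t$ fits. Skip this pair if some $M_t$ is empty.
2. Let $H_i(J)$ be the gain of $i$ when $B_t$ is built on $j_t$ for each $t$, and nothing else is built.
3. Apply Lemma 3, and build $B_t$ on every lot of $X_t$.

The sets $M_t$ are disjoint, so the capacities are respected. Type $a$ is built at most $\beta n_a\lfloor k_a/n_a\rfloor\le\beta k_a$ times. By monotonicity, the gain is at least the objective in Lemma 3.

*Analysis.* Fix an optimal allocation $S^*$. We may assume that it has at most $r_a$ amenities of type $a$ at each location, so it can be distributed over the lots.

Consider a resident $i$ with positive gain. Keep only her $r_a$ nearest new amenities of each type $a$, or all of them if there are fewer. This preserves her gain. Group these amenities as follows.

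- In case (a), each is a bundle on its own lot.
- In case (b), move all those of type $a$ to the nearest of their lots.
- In case (c), sort both the amenities and their lots by distance from $i$, and refill the lots to capacity in this order. Every refilled lot except the last holds at least $\kappa$ amenities, so at most $\lceil q/\kappa\rceil$ lots are used.

No amenity moves farther from $i$. We obtain a plan for $i$ and a tuple $J_i$ of distinct lots occupied by $S^*$. Building the plan on $J_i$ gives her gain at least $g_i(S^*)$.

By averaging, there are a plan and a colouring for which the residents with this plan and with $J_i\in\prod_tM_t$ contribute at least $\gamma/((q+1)^q(2q)^q)$ to the gain of $S^*$.

In cases (a) and (b), let $O_t$ be the set of lots on which $S^*$ builds the type of $B_t$. In case (c), let $O_t$ be the set of all lots occupied by $S^*$. The $t$-th entry of each such $J_i$ lies in $O_t$. Since $\lfloor k_a/n_a\rfloor\ge k_a/(2q)$, and the budgets are equal in case (c), we have $|O_t|\le2q^2K_t$.

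Set $x_j=1/(2q^2)$ for $j\in O_t\cap M_t$, set $z_{iJ_i}=1/(2q^2)$ for these residents, and set all other variables to zero. This solution is feasible. Thus $\nu\ge c'\gamma$ for some $c'\in(0,1]$ depending only on $q$.

Lemma 3 now gives gain at least $(c'/(4q))^q\min\{\gamma,(\beta\gamma)^s\}$. Since $s\le\tau$ and $\gamma\le1$, this minimum is at least $\min\{\gamma,(\beta\gamma)^\tau\}$. ∎

The term $\gamma$ in the minimum cannot be improved, because extra budget is worthless on some instances. The proof uses only that $f$ is nonincreasing with values in $[0,100]$.

### 4.3 An Exact Curve for Walking Deadlines

The constants in Theorems 1 and 4 are far apart. They can be made to meet for an objective in the style of the 15-minute city. Take $r_a=1$ for all $a$, and call a resident *served* if, for every $a$, she has an amenity of type $a$ within distance $\rho_a$.

**Theorem 5.** *Fix $m\ge3$ and rational deadlines $\rho_1>\dots>\rho_m>\rho_1/3$, and consider instances with all capacities at least $m$. If some allocation serves a fraction $\gamma$ of the residents, then one serving at least $(1-e^{-\gamma})^m$ can be found in polynomial time. For every rational $\gamma\in(0,1]$ and every $\varepsilon>0$, guaranteeing $(1-e^{-\gamma})^m+\varepsilon$ is NP-hard.*

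*Proof.* An underserved resident is not served. The hardness is therefore Lemma 2 with $\rho_0=3\rho_m$, $y=\gamma$ and $\beta=1$.

For the algorithm, maximize the average of variables $y_i\in[0,1]$ subject to $x\ge0$, $\sum_jx_{ja}=k_a$, and

$$y_i\le\sum_{j:\,d_{ij}\le\rho_a}x_{ja}$$

for each type $a$ that has no existing amenity within $\rho_a$ of $i$. The value is at least $\gamma$.

For each $a$, draw $k_a$ locations independently with probabilities $x_{ja}/k_a$, and build one amenity of type $a$ at each distinct location drawn. Capacity $m$ suffices for this. Resident $i$ is served with probability at least $\phi(y_i)$, where $\phi(y)=(1-e^{-y})^m$. Since $m\ge3$,

$$\phi''(y)=me^{-y}(1-e^{-y})^{m-2}(me^{-y}-1)\ge0\quad\text{on }[0,1].$$

By Jensen's inequality, the expected fraction served is at least $\phi(\gamma)$. Conditional expectations remove the randomness, as in Lemma 3. ∎

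For example, take deadlines of 15, 12 and 10 minutes, and suppose that everyone can be served. The best polynomial-time guarantee is then $(1-1/e)^3\approx25.3\%$ of the residents, unless P = NP.

## 5 Case Study: The Toronto Profiles

Huang and Khalil study two profiles with grocery stores, restaurants and schools. SingleChoice has $m=q=3$. MultiChoice counts ten restaurants, so $m=3$ and $q=12$. Table 1 combines Theorems 1, 2 and 4 for these profiles on general networks.

| Budgets | Capacities | SingleChoice | MultiChoice |
|---|---|---|---|
| Arbitrary | Arbitrary | $3$ | $12^\dagger$ |
| Arbitrary | At least $q$ | $3$ | $3$ |
| Equal | At least $\kappa$ | $\lceil3/\kappa\rceil^\dagger$ | $\lceil12/\kappa\rceil^\dagger$ |

*Table 1: The optimal exponent $\tau$ in the guarantee $\Theta(\min\{\gamma,(\beta\gamma)^\tau\})$, assuming P ≠ NP. Entries marked † also assume SSEH.*

Depth of choice thus raises the exponent from 3 to 12 on small lots and leaves it unchanged on large ones. In every entry, the budget multiplier needed to secure a constant fraction of the optimal gain is $\beta=\Theta(\gamma^{-1+1/\tau})$.

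## 6 Related Work

### 6.1 Walkability Optimization

Huang and Khalil (2023) prove hardness of exact optimization by a reduction from $k$-median, with an affine function in place of $f$. We know of no published inapproximability bound for WalkOpt, and of no published guarantee expressed in terms of its optimal gain.

### 6.2 Coverage and Dense Subhypergraphs

Feige (1998) established the threshold $1-1/e$ for maximum coverage. The random function $h$ in Lemma 2 is a version of his partition systems. The factor-three gap between adjacent and nonadjacent locations is standard in facility location (Guha and Khuller 1999). Blank questions go back to Feige and Kilian (2000), and Holmerin and Khot (2004) use mixing games to handle a global constraint. Barman et al. (2020) and Barman, Fawzi, and Fermé (2021) obtain tight Poisson-type ratios for concave coverage objectives. Those objectives are submodular, whereas in Theorem 5 the types are complements.

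Ashley et al. (2009) relate covering elements twice to Densest $k$-Subgraph. The closest quantitative result to ours is due to Ghoshal and Lee (2022). They consider choosing a fraction $\mu$ of the vertices of a hypergraph of fixed arity $r$. Under SSEH, they show that inducing a fraction $\Omega(\mu/\log(1/\mu))$ of the hyperedges is hard to distinguish from inducing $O(\mu^r)$. This is an analogue of Theorem 2 for unit capacities, up to logarithmic factors. For WalkOpt, Theorem 2 has no logarithmic loss and covers every capacity, and Theorem 1 needs only P ≠ NP. Our proof of Theorem 2 borrows from Raghavendra and Steurer (2010) the idea of sampling many independent vertices so that one falls in a small hidden set.

## 7 Conclusion and Discussion

The $1-1/e$ guarantee for one amenity type has no constant-factor extension to two types unless P = NP. In the regimes above, the best guarantee is instead a power of the optimal gain, with an exponent determined by the profile, budgets and capacities.

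These are worst-case results, and they do not conflict with the good performance of the greedy algorithm in Toronto. All our WalkScore lower bounds use individual distances above 2400 metres, and the networks in Theorems 1, 2 and 5 are far from planar. The constants in Theorems 1, 2 and 4 are not optimized. We leave open whether Theorem 2 holds under P ≠ NP alone. We also leave open the exponent when depth of choice, unequal budgets and intermediate capacities occur together.

## Appendix A: Proof of Lemma 1

We use two published results.

- There is a $\delta_0>0$ such that it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a fraction $\delta_0$ of the clauses. This holds when every clause has three distinct variables and every variable occurs in five clauses (Feige 1998).
- Suppose a two-player game has value at most $1-\xi$. Then its $\ell$-fold parallel repetition has value at most $\alpha^\ell$, where $\alpha<1$ depends only on $\xi>0$ and the sizes of the label sets (Raz 1998).

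In the base game, the first player receives a uniform clause and answers one of its seven satisfying assignments. With probability $\lambda$, the second player receives a uniform variable of that clause and must answer the same value for it. Otherwise the second player receives a blank, and the projection is constantly 0.

A satisfying assignment wins with probability 1. In the No case, the second player's answers define an assignment, so the value is at most $1-\lambda\delta_0/3$. A constant number of parallel repetitions reduces it to at most $\eta$.

The question $v$ is a uniform tuple of clauses. Given $u$, its coordinates are independent, and each is uniform over all clauses or over five of them. This gives the sampling claim.

For (1), let $I$ be the set of non-blank coordinates. The question $u$ depends only on $I$, on $v_I$, and on randomness independent of $v$. Write the orthogonal Efron–Stein decomposition $\varphi=\mathbb E\varphi+\sum_{Q\ne\emptyset}\varphi_Q$. Conditioning on $v_I$ retains exactly the terms with $Q\subseteq I$. By Jensen's inequality,

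$$\operatorname{Var}_u\mathbb E[\varphi\mid u]\le\mathbb E_I\sum_{\emptyset\ne Q\subseteq I}\|\varphi_Q\|_2^2=\sum_{Q\ne\emptyset}\lambda^{|Q|}\|\varphi_Q\|_2^2\le\lambda .$$

The Cauchy–Schwarz inequality gives (1). ∎

## Appendix B: Proof of Theorem 2

For a regular graph on $V$, let $\mu(X)=|X|/|V|$. Let $e(X,Y)$ be the probability that a uniform ordered edge goes from $X$ to $Y$.

**SSEH** (Raghavendra and Steurer 2010). *For every $\eta>0$ there is a $\delta>0$ such that the following cases are NP-hard to distinguish.*

- *(Yes) Some $X$ with $\mu(X)=\delta$ has $e(X,X)\ge(1-\eta)\delta$.*
- *(No) Every $X$ with $\mu(X)=\delta$ has $e(X,X)\le\eta\delta$.*

We may assume that $\delta|V|$ is an integer of at least 2. In the No case, for every $K\ge1$,

$$\mu(Y)\le K\delta\quad\Longrightarrow\quad e(Y,Y)\le2K^2\eta\delta. \tag{3}$$

To see this, enlarge $Y$ to measure $\delta$ if it is smaller. A uniform subset of $Y$ of measure $\delta$ then retains each edge inside $Y$ with probability at least $1/(2K^2)$.

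Taking $Y=V$ in (3) shows that No instances exist only if $\delta\le2\eta$, so we assume this inequality.

*Parameters.* Let $w$ be the smallest weight in the profile. Put

$$\rho=\frac{2400}{1+2w},\qquad\gamma_0=\frac{f(\rho)}{300},\qquad y=\frac{\gamma}{\gamma_0},\qquad b=\beta q^2 .$$

Choose $\eta\le\min\{y/2,1/(2\tau)\}$ with $18\tau^2b^2\eta^{1/3}\le y^\tau$. Let $T=\lceil y/\delta\rceil$, so that $y\le T\delta\le2y$.

*Construction.* The candidate locations are $V\times[\tau]$, each with capacity $\kappa$. Every type has budget $q\delta|V|$.

A *star* consists of a uniform vertex $u$ and $\tau$ independent uniform neighbours $v_1,\dots,v_\tau$ of $u$, its leaves. We create one resident for each sequence of $T$ stars. For each of her stars, we join her to $(v_1,1),\dots,(v_\tau,\tau)$ by edges of length $\rho$. Every resident is also joined by an edge of length $3\rho$ to a hub holding $r_a$ existing amenities of each type $a$. The instance has polynomial size.

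Every amenity is at distance $\rho$ or at least $3\rho$ from a given resident. Since $\rho+2\rho w=2400$, she scores $f(\rho)$ if all $q$ of her choices are adjacent, and zero otherwise. In particular, $F(\emptyset)=0$.

For a set $X\subseteq V$, let $p(u)$ denote the fraction of the neighbours of $u$ that lie in $X$.

*Yes case.* Let $X$ be the promised set. Split the $q$ required amenities into $\tau$ bundles of size at most $\kappa$. Build bundle $t$ at $(v,t)$ for every $v\in X$, which respects the budgets.

By Jensen's inequality over $u\in X$, a star has all its leaves in $X$ with probability

$$\mathbb E\,p(u)^\tau\ge\delta(1-\eta)^\tau\ge\delta/2 .$$

At least a fraction $1-e^{-y/2}\ge y/3$ of the residents have such a star. The gain is at least $yf(\rho)/300=\gamma$.

*No case.* Fix a $\beta$-allocation, and let $X$ be the set of $v$ for which some $(v,t)$ is occupied. Then $\mathbb Ep=\mu(X)\le b\delta$.

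Let $\theta=\eta^{1/3}$ and $Y=\{u:p(u)>\theta\}$. Markov's inequality gives $\mu(X\cup Y)\le2b\delta/\theta$. By (3),

$$\mathbb Ep^2\le\theta b\delta+e(Y,X)\le\theta b\delta+\frac{8b^2\eta\delta}{\theta^2}\le9b^2\eta^{1/3}\delta .$$

A resident with a positive score is adjacent to at least $\lceil q/\kappa\rceil=\tau$ occupied locations. Hence at least $\tau$ of her leaf positions lie in $X$, and one of the following holds.

- Some star has two leaf positions in $X$. This has probability at most $T\tau^2\,\mathbb Ep^2\le18\tau^2b^2\eta^{1/3}\le y^\tau$.
- There are $\tau$ different stars that each have a leaf in $X$. By independence, this has probability at most $(T\tau b\delta)^\tau\le(2\tau q^2\beta y)^\tau$.

The gain is therefore at most $C(\beta\gamma)^\tau$, with $C=(1+(2\tau q^2)^\tau)/\gamma_0^\tau$. ∎

## Appendix C: Proof of Theorem 3

Dinur et al. (2005) prove the following for every $t\ge3$ and small $\xi>0$. It is NP-hard to distinguish $t$-uniform hypergraphs with an independent set containing a fraction $1-\frac1{t-1}-\xi$ of the vertices from those in which no independent set contains more than a fraction $\xi$. Here a set is independent if it contains no whole hyperedge.

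Given such a hypergraph with $m$ hyperedges and more than $t$ vertices, place the vertices along a path at spacing $2400\cdot m$. Each hyperedge becomes an amenity type with weight $1/m$ and budget $t-1$. Each vertex $v$ receives:

- one resident;
- one candidate location of capacity $m$;
- one existing amenity of every type whose hyperedge does not contain $v$.

The resident at $v$ scores 100 if all her missing types are built at $v$. Otherwise some type is at distance at least $2400\cdot m$, and she scores 0.

A set of residents can all score 100 exactly when it contains at most $t-1$ vertices of each hyperedge, that is, when it is independent. Thus $\max_SF(S)$ is 100 times the largest fraction of vertices in an independent set. Choosing $t$ and $\xi$ with $100\bigl(\frac1{t-1}+\xi\bigr)\le\varepsilon$ completes the proof. ∎
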